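# Deterministic Compression for Bridge Regression Needs Superpolynomial Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares with a design of rank $r$ can be compressed to $r$ dimensions before the targets are seen. This paper shows that for $\ell_k$ norms no polynomial number of dimensions need suffice, even with arbitrary nonlinear decoding and an approximation factor of $\exp((\log r)^{1-\delta})$. For over-determined systems with $1<k<2$, a deterministic method may need $\exp((\log r)^{1+c})$ linear measurements of the target. For under-determined systems with $k>2$, the same bound holds for the dimension of any linear space containing a near-optimal interpolant of every target. Both results follow from explicit Boolean functions that are close in $L_q$, $q<2$, to polynomials of degree $d$, although almost all their Fourier mass lies above degree $d^{1+c}$.

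## 1. Introduction

Least squares is compressive in two senses. In an over-determined system, the solution depends on the target $\mathbf y$ only through the short vector $\mathbf X^T\mathbf y$. In an under-determined system, the least norm solutions for all targets lie in one small space, the row space of $\mathbf X$.

Bridge regression [2] replaces the $\ell_2$ norm by an $\ell_k$ norm. Toh, Molteni and Lin [1] sought a deterministic bridge solution with similar compressive properties. Their derivation supposes that the solution lies in the span of element-wise powers of the rows of $\mathbf X$. This fails in general (Section 4), but it raises a basic question. Can a space of *polynomial* dimension, chosen from the design alone, replace the row space if a constant-factor loss is accepted?

For special exponents it can, by the tensor identities used in [7]. With randomization, nearly linearly many entries of $\mathbf y$ suffice for over-determined $\ell_k$ regression when $1<k<2$ [6]. In the other direction, Bourgain [3] proved that a uniformly bounded operator on $L_p$, $p\ne2$, fixing an $r$-dimensional subspace may need superpolynomial rank. His theorem excludes *linear* decoding. It also holds at the special exponents, so it does not decide the question above.

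The contributions of this paper are as follows.

- For every $1<q<2$, the degrees needed to approximate a Boolean function in $L_q$ and in $L_2$ are separated by a power (Theorem 1). This gives a superpolynomial separation between the corresponding dimensions (Theorem 2).
- The question has a negative answer for over-determined systems at every $1<k<2$ (Theorem 3), and for under-determined systems at every $k>2$ (Theorem 4).
- Bourgain's conclusion holds in every Banach space that fails some type below 2, and for operators into arbitrary normed spaces (Theorem 5).

These bounds are unconditional and place no limit on computation. I know of no earlier superpolynomial bound for nonlinear decoding at these exponents.

## 2. Preliminaries

Let $\mathbf X\in\mathbb R^{M\times D}$ have rank $r=\min(M,D)$, and let $1<k<\infty$. The two problems considered are

$$
\min_{\boldsymbol\alpha}\|\mathbf y-\mathbf X\boldsymbol\alpha\|_k\qquad(M>D,\ \text{primal form}),\tag{P}
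$$

$$
\min_{\boldsymbol\alpha}\|\boldsymbol\alpha\|_k\ \text{ subject to }\ \mathbf X\boldsymbol\alpha=\mathbf y\qquad(M<D,\ \text{dual form}).\tag{D}
$$

Problem (D) is the dual bridge problem of [1]. Problem (P) is what (D) becomes when its feasible set is parametrized by a null space. It differs from the penalized least squares problem called primal in [1]. A feasible point is *$K$-approximate* if its objective is at most $K$ times the minimum.

Norms and inner products are normalized as averages over coordinates, which does not affect approximation factors. Except in Section 3.6, $1<q<2$ is fixed and $p=q/(q-1)$, so that $\|\cdot\|_q\le\|\cdot\|_2\le\|\cdot\|_p$. The orthogonal projection onto a subspace $F$ is denoted by $P_F$.

A function on $\{\pm1\}^n$ has a multilinear expansion $h=\sum_S\hat h(S)x^S$. Its part of degree at most $m$ is $h^{\le m}$. It is *Boolean* if its values are $\pm1$, and *balanced* if in addition its mean is zero. For Boolean $h$, the numbers $\hat h(S)^2$ form a probability distribution. Let $Z(h)$ be the size of a random set from this distribution, and put $\mu(h)=\mathbb EZ(h)$.

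The composition $h_1\circ h_2$ feeds copies of $h_2$, on disjoint blocks of variables, into $h_1$. If $h_2$ is balanced, then

$$
\widehat{h_1\circ h_2}(S_1,\dots,S_{n_1})=\hat h_1(T)\prod_{l\in T}\hat h_2(S_l),\qquad T=\{l:S_l\ne\emptyset\}.\tag{1}
$$

Hence $Z(h_1\circ h_2)$ is a sum of $Z(h_1)$ independent copies of $Z(h_2)$, and $\mu$ is multiplicative.

Several earlier ideas enter the proof. Malykhin [10], building on the non-rigidity theorem of Alman and Williams [9], showed that the Walsh system can be approximated in $L_q$, $q<2$, with a polynomial saving in dimension. General uniformly bounded orthonormal systems are studied in [11]. Lemma 1 below is a saving of this kind, proved with the complex noise operator used systematically in [14]. Amplifying a gap by composition is standard for Boolean functions [12], and the logarithmic cost of controlling inner errors is familiar from approximate degree [13]. The null space argument in Theorem 3 follows the one used in compressed sensing [8]. Spans of low-degree monomials also appear in Bourgain's work, as described in [5].

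## 3. Limits of Deterministic Compression

### 3.1. A measure of approximability

Let $e_m(h)$ be the $L_q$ distance from $h$ to the real polynomials of degree at most $m$. Call $h$ *$(a,\sigma)$-approximable* if

$$
e_{a+j\sigma}(h)\le2^{-j}\qquad\text{for all integers }j\ge0.
$$

Thus $a$ is a threshold degree, and $\sigma$ is the price of each further bit of accuracy.

For odd $\ell\ge3$, define

$$
B_\ell(x)=\sqrt2\,\sin\Big(\frac\pi4\sum_{l=1}^\ell x_l\Big)=\sqrt2\,\operatorname{Im}\prod_{l=1}^\ell\frac{1+\mathrm ix_l}{\sqrt2}.
$$

The sum of the $x_l$ is odd, so $B_\ell$ is Boolean. Expanding the product shows that $\hat B_\ell(S)^2=2^{1-\ell}$ when $|S|$ is odd, and that the other coefficients vanish. In particular, $B_\ell$ is balanced and $\mu(B_\ell)=\ell/2$. In $L_q$, a fixed fraction of this degree can be saved.

**Lemma 1.** *There are $\theta\in(0,1)$ and $\sigma_*\ge1$, depending only on $q$, such that $B_\ell$ is $(\theta\ell/2,\sigma_*)$-approximable for all sufficiently large odd $\ell$.*

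**Proof.** Put $\tau=(2-q)/36$. Let $z=\rho e^{\mathrm i\phi}$ with $1<\rho\le\sqrt2$. Then

$$
|1\pm\mathrm iz|^2=(1+\rho^2)(1\mp t),\qquad t=\frac{2\rho\sin\phi}{1+\rho^2}\in[-1,1].
$$

For $s=q/2\in(0,1)$, every coefficient $\binom s{2j}$ with $j\ge1$ is negative. Therefore

$$
\tfrac12\big((1+t)^s+(1-t)^s\big)\le1-\tfrac12s(1-s)t^2.
$$

Since $t^2\ge\frac49\rho^2\sin^2\phi$, a uniform sign $x$ satisfies

$$
\Big\|\frac{1+\mathrm izx}{\sqrt2}\Big\|_q\le\sqrt{\frac{1+\rho^2}2}\;e^{-(2-q)t^2/8}\le\exp\Big(\frac{\rho^2-1}4-2\tau\rho^2\sin^2\phi\Big).
$$

On the other hand,

$$
\big|e^{\tau(1-z^2)}\big|=\exp\big(-\tau(\rho^2-1)+2\tau\rho^2\sin^2\phi\big).
$$

The terms in $\phi$ cancel when these two expressions are multiplied. Because $(\rho^2-1)/\log\rho\to2$ as $\rho\downarrow1$, we may fix $\rho$ with

$$
(\tfrac14-\tau)(\rho^2-1)\le(\tfrac12-\tau)\log\rho.
$$

By independence of the coordinates, the entire function

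$$
\Psi(z)=e^{\ell\tau(1-z^2)}\prod_{l=1}^\ell\frac{1+\mathrm izx_l}{\sqrt2}=\sum_{u\ge0}z^u\Psi_u
$$

then satisfies $\|\Psi(z)\|_q\le\rho^{(1/2-\tau)\ell}$ on $|z|=\rho$.

Each $\Psi_u$ has degree at most $u$ in $x$, and Cauchy's estimate gives $\|\Psi_u\|_q\le\rho^{(1/2-\tau)\ell-u}$. As $B_\ell=\sqrt2\operatorname{Im}\Psi(1)$, truncating the series yields

$$
e_m(B_\ell)\le\frac{\sqrt2\,\rho}{\rho-1}\,\rho^{(1/2-\tau)\ell-m}.
$$

Take $\theta=1-\tau$ and $\sigma_*=\log2/\log\rho$. At $m=\theta\ell/2+j\sigma_*$, the bound equals $\frac{\sqrt2\rho}{\rho-1}\rho^{-\tau\ell/2}2^{-j}$. This is at most $2^{-j}$ for large $\ell$. $\square$

The approximating polynomials take very large values on rare inputs. They can nevertheless be composed, because the outer polynomial is multilinear and the blocks are independent.

**Lemma 2.** *Let $h_1$ be an $(a_1,\sigma_1)$-approximable Boolean function of $n_1$ variables. Let $h_2$ be balanced and $(a_2,\sigma_2)$-approximable. For an integer $L\ge\log_2n_1+4$, put $b=a_2+L\sigma_2$. Then $h_1\circ h_2$ is*

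$$
\big((a_1+\sigma_1+2)b,\ (\sigma_1+1)b\big)\text{-approximable}.
$$

**Proof.** For $u\ge0$, choose $f_u$ with $\deg f_u\le b+u\sigma_2$ and $\|h_2-f_u\|_q\le2^{-L-u}$. Take $f_u=h_2$ for large $u$, and define the polynomial

$$
G(z)=f_0+\sum_{u\ge1}z^u(f_u-f_{u-1}).
$$

Then $G(1)=h_2$. For $|z|=3/2$,

$$
\|G(z)-h_2\|_q\le\sum_{u\ge1}\big((3/2)^u+1\big)\,3\cdot2^{-L-u}=12\cdot2^{-L}\le1/n_1.
$$

Consider the substitution $v+wx\mapsto v+wG(z)$ on complex functions of one sign $x$. Since $h_2$ is a uniform sign and $|w|\le\|v+wx\|_q$, this map has norm at most $1+1/n_1$ from $L_q$ to $L_q$. By Fubini's theorem, substituting independent copies in all $n_1$ coordinates has norm at most $(1+1/n_1)^{n_1}\le e$.

Fix $j\ge0$. Choose a multilinear $Q$ of degree at most $a_1+(j+1)\sigma_1$ with $\|h_1-Q\|_q\le2^{-j-1}$. Substitute independent copies of $G(z)$ into $Q$, and call the result $\Phi(z)=\sum_uz^u\Phi_u$. Then

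$$
\|\Phi(1)-h_1\circ h_2\|_q\le2^{-j-1},\qquad\|\Phi(z)\|_q\le\tfrac32e<5\quad(|z|=3/2).
$$

Cauchy's estimate gives

$$
\sum_{u>2j+8}\|\Phi_u\|_q\le10\,(2/3)^{2j+8}\le2^{-j-1}.
$$

Thus $\sum_{u\le2j+8}\Phi_u$ is within $2^{-j}$ of $h_1\circ h_2$.

Expanding each monomial of $Q$ shows that $\deg\Phi_u\le b\deg Q+u\sigma_2$. Since $\sigma_2\le b/4$, the truncated sum has degree at most

$$
(a_1+(j+1)\sigma_1)b+(j/2+2)b\le(a_1+\sigma_1+2)b+j(\sigma_1+1)b.\qquad\square
$$

### 3.2. Low degree in $L_q$ and high degree in $L_2$

Each layer $B_\ell$ saves a factor $\theta$. A power saving requires that most layers have bounded size, while Lemma 2 asks for more accuracy as the outer function grows. Inserting a large layer only occasionally meets both requirements.

For a large odd constant $\lambda$, put $\ell_s=3^s\lambda$ and define

$$
H_0=B_{\ell_0},\qquad H_{s+1}=B_{\ell_{s+1}}\circ H_s\circ H_s.
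$$

Let $n_s$ be the number of variables of $H_s$, and let $\mu_s=\mu(H_s)$. Then $n_{s+1}=\ell_{s+1}n_s^2$ and $\mu_{s+1}=\frac12\ell_{s+1}\mu_s^2$. Consequently,

$$
\log n_s=\sum_{u=0}^s2^{s-u}\log\ell_u\le2^{s+1}\log(3\lambda),\qquad n_{s+1}\le n_s^4.\tag{2}
$$

**Lemma 3.** *If $\lambda$ is large enough in terms of $q$, there is $c_0>0$ such that every $H_s$ is $(a_s,a_s)$-approximable for some $1\le a_s\le\mu_sn_s^{-c_0}$.*

**Proof.** Put

$$
\kappa=2(\sigma_*+2)/\theta,\qquad a_s=\theta^{2^s}\mu_s,\qquad\sigma_s=\kappa a_s/\ell_s.
$$

Then $a_0=\theta\lambda/2$ and $a_{s+1}=\frac12\ell_{s+1}a_s^2$, so $a_s\ge1$ for large $\lambda$. We prove by induction that $H_s$ is $(a_s,\sigma_s)$-approximable. The case $s=0$ is Lemma 1.

Let $L=\lceil\log_2n_{s+1}\rceil+4$ and $b=a_s+L\sigma_s=a_s(1+\kappa L/\ell_s)$. By (2), $b\le(1+\eta)a_s$, where $\eta$ does not depend on $s$ and tends to zero as $\lambda\to\infty$.

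Apply Lemma 2 twice with inner function $H_s$. The outer function is first $B_{\ell_{s+1}}$ and then $B_{\ell_{s+1}}\circ H_s$. Since $b\ge1$, it follows that $H_{s+1}$ is

$$
\big((\tfrac12\theta\ell_{s+1}+2\sigma_*+5)b^2,\ (\sigma_*+2)b^2\big)\text{-approximable}.
$$

Choose $\lambda$ so large that

$$
\big(\theta+(4\sigma_*+10)/\lambda\big)(1+\eta)^2\le1.
$$

The first parameter is then at most $\frac12\ell_{s+1}a_s^2=a_{s+1}$. The second is at most $(\sigma_*+2)a_s^2/\theta=\sigma_{s+1}$. This completes the induction.

Finally, $\sigma_s\le a_s$ when $\lambda\ge\kappa$. By (2), $\theta^{2^s}\le n_s^{-c_0}$ with $c_0=\log(1/\theta)/(2\log(3\lambda))$. $\square$

**Theorem 1.** *For $1<q<2$ and $0<\delta<1$ there is $c_1>0$ with the following property. For every sufficiently large integer $d$, there are a Boolean function $h$ of at most $d^2$ variables and a polynomial $f$ of degree at most $d$ such that*

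$$
\|h-f\|_q\le e^{-d^{1-\delta}},\qquad\big\|h^{\le d^{1+c_1}}\big\|_2\le e^{-d^{1-\delta}}.
$$

*Moreover, $\hat h(S)^2\le2^{-|S|/2}$ for every $S$.*

**Proof.** Take the largest $s$ with $n_s\le d^{\delta/2}$. By (2), $n_s\ge d^{\delta/8}$. Put $L=\lceil\log_2d\rceil+4$ and $b=(L+1)a_s$. Let $\ell$ be the largest odd integer with $(\sigma_*+2)\ell b\le d$, so that $\ell$ is of order $d/(a_s\log d)$.

We have $a_s\le n_s\le d^{\delta/2}$ and $\mu_s/a_s\ge d^{c_0\delta/8}$. With $c_1=c_0\delta/9$ and $d$ large, this gives

$$
\ell\ge32d^{1-\delta},\qquad\ell\mu_s/8\ge d^{1+c_1}.\tag{3}
$$

Set $h=B_\ell\circ H_s$, which has $\ell n_s\le d^2$ variables. Lemmas 1–3, with $j=\ell$, give a polynomial $f$ with $\|h-f\|_q\le2^{-\ell}$ and

$$
\deg f\le\big(\theta\ell/2+\sigma_*+2+\ell(\sigma_*+1)\big)b\le(\sigma_*+2)\ell b\le d.
$$

Together with (3), this proves the first estimate.

For the second, note that every iterated composition $H$ of the functions $B_m$ satisfies $\mathbb EZ(H)^2\le2\mu(H)^2$. This holds for a single variable. The membership indicators of a uniform odd subset of $m\ge3$ points are pairwise independent, so if it holds for $H$, then (1) gives

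$$
\mathbb EZ(B_m\circ H)^2\le\Big(m+\frac{m(m-1)}4\Big)\mu(H)^2\le2\Big(\frac m2\mu(H)\Big)^2.
$$

The inequality $e^{-t}\le1-t+t^2/2$ now shows that $\gamma:=\mathbb Ee^{-Z(H_s)/(2\mu_s)}\le3/4$. Hence

$$
\mathbb Ee^{-Z(h)/(2\mu_s)}=\frac{(1+\gamma)^\ell-(1-\gamma)^\ell}{2^\ell}\le(7/8)^\ell\le e^{-\ell/8}.
$$

By Markov's inequality, $\Pr[Z(h)\le\ell\mu_s/8]\le e^{-\ell/16}$. Taking square roots and using (3) proves the second estimate.

The bound $\hat h(S)^2\le2^{-|S|/2}$ holds for each $B_m$. By (1), a composition inherits it from its inner function. $\square$

**Remark 1.** Let $\Delta x^S=|S|x^S$. Eskenazis and Ivanisvili [14] proved dimension-free Bernstein–Markov inequalities $\|\Delta f\|_q\le O(d^{\alpha_q})\|f\|_q$ for polynomials of degree $d$, with $1<\alpha_q<2$. Theorem 1 shows that the exponent cannot be lowered to 1 for any $1<q<2$. Indeed, at $t=d^{-1-c_1}$ our polynomial satisfies $\|f\|_q=1+o(1)$ and $\|e^{-t\Delta}f\|_q\le e^{-1}+o(1)$. Since $\|f-e^{-t\Delta}f\|_q\le t\|\Delta f\|_q$, it follows that $\|\Delta f\|_q\ge\frac12d^{1+c_1}\|f\|_q$ for large $d$.

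The next theorem turns the gap in degree into a gap in dimension.

**Theorem 2.** *For $1<q<2$ and $0<\delta<1$ there is $c>0$ such that the following holds for all sufficiently large $r$. There is a space $E$, spanned by $r$ monomials on a cube $\{\pm1\}^n$, with this property. For every positive integer $C\le\exp((\log r)^{1+c})$ there are Boolean functions $h_1,\dots,h_C$ such that, whenever a number $K$ and a subspace $F$ satisfy*

$$
1\le K\le\exp((\log r)^{1-\delta}),\qquad\dim F<\frac{C}{32K^2},
$$

*some index $l$ and some $f\in E$ satisfy*

$$
\|h_l-f\|_q+\|P_Fh_l\|_2<\frac1{2K}.\tag{4}
$$

**Proof.** Apply Theorem 1 with $\delta/2$ and $d=\lfloor\log r/(3\log\log r)\rfloor$. Let $h$ be the resulting function of $n\le d^2$ variables. Put

$$
d'=d^{1+c_1},\qquad\varepsilon=e^{-d^{1-\delta/2}},\qquad c=c_1/2.
$$

For large $r$, we have $\varepsilon\le1/(8K)$ and $C^2\le2^{d'/2}$ for all permitted $K$ and $C$.

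There are at most $(n+1)^d\le d^{3d}\le r$ monomials of degree at most $d$. Also $n>d'$, because $h$ has Fourier mass above degree $d'$, so $2^n>r$. Let $E$ be spanned by $r$ monomials that include all those of degree at most $d$. Every translate $h^w(x)=h(w_1x_1,\dots,w_nx_n)$, $w\in\{\pm1\}^n$, is then within $\varepsilon$ of $E$ in $L_q$.

Let $g=h-h^{\le d'}$. For independent uniform $w$ and $w'$,

$$
\mathbb E\langle g^w,g^{w'}\rangle^2=\sum_{|S|>d'}\hat h(S)^4\le2^{-d'/2}.
$$

We can therefore choose $w^{(1)},\dots,w^{(C)}$ so that the corresponding translates $g_l$ of $g$ satisfy $\sum_{l\ne l'}\langle g_l,g_{l'}\rangle^2\le1$. Their Gram matrix has diagonal entries at most 1, so its operator norm is at most 2. Let $h_l$ be the corresponding translates of $h$.

Summing over an orthonormal basis of $F$ gives $\sum_l\|P_Fg_l\|_2^2\le2\dim F$. Hence $\|P_Fg_l\|_2<1/(4K)$ for some $l$. For this $l$ and a nearest $f\in E$, the left side of (4) is less than $2\varepsilon+1/(4K)\le1/(2K)$. $\square$

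### 3.3. Regression in primal form

A *deterministic method with $N$ measurements* knows $\mathbf X$ and obtains at most $N$ inner products $\langle\mathbf v_j,\mathbf y\rangle$. Each $\mathbf v_j$ may depend on the earlier answers. The output is an arbitrary function of the answers.

**Theorem 3.** *For $1<k<2$ and $0<\delta<1$ there is $c>0$ such that, for every sufficiently large $D$, some design with $D$ orthogonal columns and entries $\pm1$ has the following property. Every deterministic method that returns an $\exp((\log D)^{1-\delta})$-approximate solution of (P) for all $\mathbf y$ needs at least $\exp((\log D)^{1+c})$ measurements.*

**Proof.** Use Theorem 2 with $q=k$, $r=D$ and the largest permitted $K$ and $C$. Let the columns of $\mathbf X$ be the monomials spanning $E$.

Run the method on $\mathbf y=0$, and let $F$ be the span of its measurement vectors. The optimum is zero, so the output satisfies $\mathbf X\hat{\boldsymbol\alpha}=0$.

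Suppose $\dim F<C/(32K^2)$, and take $h_l$ and $f$ from (4). The target $\mathbf y=h_l-P_Fh_l$ is orthogonal to $F$, so it produces the same answers and the same output. The resulting loss is

$$
\|\mathbf y\|_q\ge1-\|P_Fh_l\|_2>\tfrac12.
$$

The optimum is at most $\|\mathbf y-f\|_q<1/(2K)$, which contradicts the guarantee. Thus at least $C/(32K^2)$ measurements are needed. Decreasing $c$ absorbs the denominator. $\square$

**Remark 2.** At $k=2$, the $D$ measurements $\mathbf X^T\mathbf y$ give the exact solution. For $1<k<2$, a randomized method attains a constant factor for each fixed target, with constant probability, from $D\,\mathrm{polylog}\,D$ entries [6]. Theorem 3 therefore separates deterministic from randomized compression superpolynomially.

### 3.4. Regression in dual form and multiple outputs

**Theorem 4.** *For $2<k<\infty$ and $0<\delta<1$ there is $c>0$ such that, for every sufficiently large $M$, some design with $M$ orthogonal rows and entries $\pm1$ has the following properties for all $1\le K\le\exp((\log M)^{1-\delta})$.*

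*(a) For every positive integer $C\le\exp((\log M)^{1+c})$ there are targets $\mathbf y_1,\dots,\mathbf y_C$ such that every matrix $[\hat{\boldsymbol\alpha}_1,\dots,\hat{\boldsymbol\alpha}_C]$ of $K$-approximate solutions of (D) has rank at least $C/(32K^2)$.*

*(b) A linear space containing a $K$-approximate solution of (D) for every target has dimension at least $\exp((\log M)^{1+c/2})$.*

**Proof.** Use Theorem 2 with $q=k/(k-1)$ and $r=M$. Let the rows of $\mathbf X$ be the monomials spanning $E$, and put $\mathbf y_l=\mathbf Xh_l$. Since $h_l$ is feasible and $\|h_l\|_k=1$, we have $\|\hat{\boldsymbol\alpha}_l\|_2\le\|\hat{\boldsymbol\alpha}_l\|_k\le K$.

Let $F$ be the span of the $\hat{\boldsymbol\alpha}_l$. If $\dim F<C/(32K^2)$, take $l$ and $f$ from (4). Feasibility gives $\langle\hat{\boldsymbol\alpha}_l,f\rangle=\langle h_l,f\rangle\ge1-\|h_l-f\|_q>\frac12$. However,

$$
\langle\hat{\boldsymbol\alpha}_l,f\rangle=\langle\hat{\boldsymbol\alpha}_l,f-h_l\rangle+\langle\hat{\boldsymbol\alpha}_l,P_Fh_l\rangle\le K\big(\|f-h_l\|_q+\|P_Fh_l\|_2\big)<\tfrac12.
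$$

This contradiction proves (a). Part (b) follows by taking the largest $C$. $\square$

**Remark 3.** At $k=2$, the exact coefficient matrix has rank at most $M$ for any number of outputs. For $k>2$ and fixed $K$, the necessary rank can stay proportional to the number of outputs far beyond any polynomial in $M$.

### 3.5. Extension to other Banach spaces

The uniform approximation function of a Banach space records the rank needed for an operator of norm at most $K$ to fix an arbitrary $r$-dimensional subspace [3, 4]. The following theorem bounds it from below and allows any target space.

**Theorem 5.** *Let $V$ be a real Banach space that fails to have Rademacher type $q$ for some $1<q<2$. There is $c>0$ such that, for each $K\ge1$ and all sufficiently large $r$, some $r$-dimensional subspace $E'\subset V$ has the following property. Every linear operator $T$ from $V$ to a normed space, with $\|T\|\le K$ and $\|Tv\|\ge\|v\|$ on $E'$, has rank at least $\exp((\log r)^{1+c})$.*

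**Proof.** By the Maurey–Pisier theorem [15], $V$ contains $\ell_q^m$ with distortion at most 2 for every $m$. Take $E$ from Theorem 2, with $\delta=1/2$ and the largest $C$. Choose $U:L_q(\{\pm1\}^n)\to V$ with $\|u\|_q\le\|Uu\|\le2\|u\|_q$, and set $E'=UE$.

Let $F=(\ker TU)^\perp$, so $\dim F\le\operatorname{rank}T$. If $\dim F<C/(128K^2)$, apply (4) with $2K$. The function $g=h_l-P_Fh_l$ lies in $\ker TU$, and therefore

$$
\tfrac34<\|f\|_q\le\|TUf\|=\|TU(f-g)\|\le2K\|f-g\|_q<\tfrac12.
$$

This is impossible. Decreasing $c$ completes the proof. $\square$

### 3.6. Algorithm

For comparison, standard arguments give the following upper bounds. In this subsection $q$ may exceed 2, and $p$ is still its conjugate. Say that $F$ is *$K$-norming* for $E$ if

$$
\|f\|_q\le K\sup\{\langle f,v\rangle:v\in F,\ \|v\|_p\le1\}\qquad\text{for all }f\in E.
$$

**Theorem 6.** *If $F$ is $K$-norming for the column space of $\mathbf X$, then $\dim F$ measurements give a $(2K+1)$-approximate solution of (P) at $k=q$. If $F$ is $K$-norming for the row space, it contains a $K$-approximate solution of (D) at $k=p$ for every target.*

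*Every $r$-dimensional $E$, $r\ge2$, has a 1-norming space of dimension at most $\binom{r+q-2}{q-1}$ when $q$ is an even integer. It has a 2-norming space of dimension $\exp(O_q(r^{1/q}\log r))$ when $1<q<2$.*

**Proof.** For (P), choose $(\hat{\boldsymbol\alpha},\mathbf z)$ to minimize $\|\mathbf z\|_q$ subject to $\mathbf y-\mathbf X\hat{\boldsymbol\alpha}-\mathbf z\perp F$. This uses only measurements in $F$. Let $\boldsymbol\alpha^*$ be optimal, with residual $\mathbf z^*$. Then $\|\mathbf z\|_q\le\|\mathbf z^*\|_q$, and $\mathbf X(\hat{\boldsymbol\alpha}-\boldsymbol\alpha^*)$ has the same inner products with $F$ as $\mathbf z^*-\mathbf z$. Its norm is thus at most $2K\|\mathbf z^*\|_q$, which gives the factor $2K+1$.

For (D), regard $E$ as a subspace of the dual of $(F,\|\cdot\|_p)$. There the functional $f\mapsto\langle f,\boldsymbol\alpha^*\rangle$ has norm at most $K\|\boldsymbol\alpha^*\|_p$. By Hahn–Banach it is represented by a vector of $F$ with at most this norm, and that vector is feasible.

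Let $J(t)=\operatorname{sgn}(t)|t|^{q-1}$. If $\|f\|_q=1$, then $\|J(f)\|_p=\langle f,J(f)\rangle=1$. For even $q$, the vector $J(f)=f^{q-1}$ lies in the span of element-wise products of $q-1$ basis vectors of $E$.

For $q<2$, Lewis's change of density [16] gives $w\ge0$ of mean 1 such that $|f|^q\le r\,w\,\|f\|_q^q$ pointwise for all $f\in E$. Discard the coordinates where $w=0$. Jackson's theorem gives a polynomial $\psi$ of degree $O_q(r^{1/q})$ with $|\psi-J|\le\frac13$ on $[-r^{1/q},r^{1/q}]$.

For $\|f\|_q=1$, the vector $v=w^{1/p}\psi(fw^{-1/q})$ is within $\frac13$ of $J(f)$ in $L_p$. Hence $\langle f,v\rangle\ge\frac23$ and $\|v\|_p\le\frac43$. All such vectors lie in one space of dimension at most $(r+1)^{\deg\psi}$. $\square$

## 4. Case Study

The proof of Theorem 2 in [1] supposes that the minimizer of (D) lies in the range of $|\mathbf X^T|^{\circ1/(k-1)}$, where the power is element-wise. A small system shows that this can fail. Take

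$$
\mathbf X=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\qquad\mathbf y=(1,1)^T,\qquad k=3/2.
$$

The minimizer is $(1,1,4)^T/5$, since it is feasible and its element-wise square root lies in the row space. Here $|\mathbf X^T|^{\circ2}=\mathbf X^T$, whose range does not contain this vector. The final formula of [1] returns $\frac{3+2\sqrt2}{27}(1,1,4)^T$, whose predictions are about $1.079\,\mathbf y$.

Theorem 6 repairs the supposition when $1/(k-1)$ is an odd integer, by including mixed products of the rows. Theorem 4 shows that for $k>2$ no repair of polynomial dimension exists, even up to a constant factor.

## 5. Conclusion

Deterministic compression to polynomial dimension fails for over-determined regression at every $1<k<2$, and for under-determined regression at every $k>2$. In both cases the cause is a superpolynomial family of almost orthogonal sign vectors lying close to one small subspace in $L_q$, $q<2$.

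Two questions remain open. The necessary dimension is determined here only between $\exp((\log r)^{1+c})$ and $\exp(O(r^{1/q}\log r))$. Constant-factor compression also remains undecided when $q>2$ is not an even integer. That case includes the dual problem at most exponents in the range $1<k<2$ emphasized in [1].
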